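# Heterogeneous Moment-Based Models with Nearly $(\log n)^3$ Splitting Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Asher, Nekipelov, Novosad and Ryan (2016) study moment models in which each of several parameters governs an unknown convex region of $r$ splitting variables, and types mix arbitrarily elsewhere. Their consistency theorem keeps $r$ fixed. We let $r$ grow, without sparsity. We assume a design that is Gaussian up to a bounded density ratio, regions of mass bounded below, and a VC class of moment functions with a conditionally square-integrable envelope. If mixtures of types violate the moment conditions, in a quantitative sense, the number of types and their parameters can be estimated consistently when $r=o((\log n)^3/(\log\log n)^2)$. For mean models, where mixtures satisfy the moment conditions, the same holds for the convex hull of the parameters. Under a Lipschitz condition this takes polynomial time. We also show that no estimator is uniformly consistent once $r$ is of order $(\log n)^3$, and we bound the minimax error from both sides with exponents that differ by a factor of order $\log(e+r/\log n)$.

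Keywords: GMM; Classification Trees; Convex Regions; High-Dimensional Covariates; Minimax Rates

## 1 Introduction

A researcher who suspects that a model's parameters differ across subpopulations must decide which covariates may define those subpopulations. A short list risks missing the heterogeneity. A long list makes the subpopulations harder to find. This paper asks how long the list can be.

We use the framework of Asher, Nekipelov, Novosad and Ryan (2016), henceforth ANNR. There are $K$ types, each satisfying a moment condition with its own parameter $\theta_k$. Each type is the only one present on some unknown convex region of the splitting variables $Z\in\mathbb R^r$. ANNR look for a rectangular leaf inside such a region. Their Theorems 1 and 2 give consistency and a convergence rate for the estimate from that leaf, with $r$ fixed.

We extend these theorems to growing $r$ and find, up to a $(\log\log n)^2$ factor, the largest dimension to which they can be extended. Write

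$$\ell=\log n,\qquad \mathcal E=\ell\,\min\{1,\sqrt{\ell/r}\},\qquad \lambda=\log(e+r/\ell). \tag{1.1}$$

Assumptions 1–3 below require a near-Gaussian design, regions of mass bounded below, regular moment functions and an identification condition. Under them, our estimator has error at most $C\exp(-c\,\mathcal E/\lambda)$ with high probability. In two simple models satisfying these assumptions, every estimator has worst-case error at least $c\exp(-29\,\mathcal E)$. The critical dimension is therefore about $(\log n)^3$. The regions may depend on all $r$ coordinates, and the mixing weights outside them need only be measurable.

The two natural approaches stop near $(\log n)^2$. One is to use rectangular leaves, and we show that beyond about this dimension every rectangle large enough to hold data can be substantially mixed. The other is to estimate the regions first. Klivans, O'Donnell and Servedio (2008) show that learning a convex set to small constant error under the Gaussian law takes between $2^{\Omega(\sqrt r)}$ and $2^{\tilde O(\sqrt r)}$ observations. Between $(\log n)^2$ and $(\log n)^3$, then, the parameters can be estimated although the regions cannot.

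The gain comes from giving up most of each region. We reweight the sample so that the variance of $Z$ falls from $1$ to $1-t$, which divides the effective sample size by about $\exp(t^2r)$. We prove that, after this reweighting, every convex region contains a sizeable set defined by one polynomial of degree $D$, up to a leak of mass $\exp(-ctD)$. Searching over such sets takes about $r^D$ observations. Taking $t^2r$ and $D\log r$ both of order $\log n$ gives the rate.

Later work on trees addresses different questions. Athey, Tibshirani and Wager (2019) and Oprescu, Syrgkanis and Wu (2019) estimate local moment conditions with a fixed number of splitting variables. High-dimensional guarantees for trees use sparsity, additivity or related structure; see Wager and Walther (2015), Syrgkanis and Zampetakis (2020), Klusowski and Tian (2024) and Xu, Ghosh and Tan (2026). Madrid Padilla, Yu and Rinaldo (2021) recover rectangular partitions in fixed dimension, and Mallik, Banerjee and Woodroofe (2013) estimate a convex baseline region in the plane. We know of no earlier result that estimates the parameters in the range covered here, or that identifies the exponent three.

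Several of our tools are borrowed. Low-degree Hermite approximation of convex sets is due to Klivans, O'Donnell and Servedio (2008). The random polytopes in our lower bound come from Nazarov (2003). De and Servedio (2021) used such polytopes, and the growth of a convex set's density toward the origin, to study weak learning. Controlling only the errors on one side is the theme of Kalai, Kanade and Mansour (2012). Our set estimator is in the style of Chernozhukov, Hong and Tamer (2007), and its computable version uses the squared polynomial weights of Lasserre (2011). The main new step is the one-sided approximation in Lemmas 1 and 2.

Section 2 defines the estimator. Section 3 gives the assumptions and the approximation lemmas, and Section 4 proves consistency and rates. Section 5 treats the lower bound, rectangular leaves and computation. Section 6 concludes.

## 2 The Estimator

We observe i.i.d. $W_i=(Y_i,X_i)$, $i=1,\dots,n$, with $n\ge3$. The splitting variables $Z\in\mathbb R^r$ are a subvector of $X$. Given a moment function $\rho$ and a matrix of instruments $w$, put

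$$g(W,\theta)=w(X)\rho(Y,\theta)\in\mathbb R^d,\qquad \theta\in\Theta,$$

where $\Theta\subset\mathbb R^p$ is compact and convex. We write $\mathbb P_n$ for the sample average and $P$ for the expectation.

We change the moment tree in two ways. First, a *leaf* is a set $\{z:q(z)>0\}$, where $q$ is a polynomial of degree at most $D$. Let $\mathcal L_D$ be the class of such sets, and let $N_D=\binom{r+D}{D}$ be the number of coefficients.

Second, observations near the origin receive more weight. Let $\gamma=N(0,I_r)$, with density $\varphi$, and let $\gamma_t=N(0,(1-t)I_r)$ for $0\le t\le 1/2$. The weight is

$$\omega_t(z)=\frac{d\gamma_t}{d\gamma}(z)=(1-t)^{-r/2}\exp\Big(-\frac{t\|z\|^2}{2(1-t)}\Big).$$

Gaussian integration, with $(1-y)^{-1/2}\le e^y$ for $0\le y\le1/2$, gives

$$\int\omega_t^2\,d\gamma=(1-t^2)^{-r/2}\le e^{t^2r},\qquad \int\omega_t^3\,d\gamma=(1-3t^2+2t^3)^{-r/2}\le e^{3t^2r}. \tag{2.1}$$

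The estimator collects the parameters that nearly solve the moment condition on some leaf of sufficient weight:

$$\widehat\Theta=\Big\{\theta\in\Theta:\ \exists L\in\mathcal L_D\ \text{ with }\ \mathbb P_n[\omega_t\mathbf 1_L]\ge\tau,\ \ \big\|\mathbb P_n[\omega_t\mathbf 1_L\,g(\cdot,\theta)]\big\|\le\varepsilon\Big\}. \tag{2.2}$$

Here $\omega_t$ and $\mathbf 1_L$ are evaluated at $Z$. Unless stated otherwise, we take

$$t=\tfrac12\min\{1,\sqrt{\ell/r}\},\qquad D=\max\{j:N_j\le n^{1/4}\},\qquad \tau=\frac{v^2}{16\Lambda},$$

$$\eta=36v^{-4}e^{-v^4tD/4},\qquad \varepsilon=2b\Lambda\eta+n^{-1/8}. \tag{2.3}$$

The constants $v,\Lambda,b$ are the bounds in Assumptions 1 and 2, and are treated as known. If $\varepsilon>\tau$, we set $\widehat\Theta=\Theta$.

Finally, choose a largest subset of $\widehat\Theta$ whose points are more than $\sqrt\varepsilon$ apart. Its size is $\widehat K$, and its points are $\widehat\theta_1,\dots,\widehat\theta_{\widehat K}$. The sample is not split, and no conditional expectation is estimated.

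## 3 Econometric Theory

### 3.1 Moment models with convex pure regions

The law of $Y$ given $X$ is $\sum_{k=1}^K\pi^k(Z)P^k(\cdot\mid X)$, where the $\pi^k$ are measurable mixing weights. Type $k$ satisfies

$$E^k[\rho(Y,\theta_k)\mid X]=0 .$$

Let $\Theta^*=\{\theta_1,\dots,\theta_K\}\subset\Theta$. As in ANNR, distinct parameters are at least $\delta>0$ apart.

**ASSUMPTION 1.** *For each $k$ there is a convex Borel set $\mathcal Z^k$ with $\gamma(\mathcal Z^k)\ge v>0$ on which $\pi^k=1$. For some $\Lambda\ge1$, the density $f$ of $Z$ satisfies $f\le\Lambda\varphi$ everywhere and $f\ge\varphi/\Lambda$ on each $\mathcal Z^k$.*

It follows that $E[g(W,\theta_k)\mid Z]=0$ on $\mathcal Z^k$. The first sentence is ANNR's Assumption 1 with a lower bound on the size of the regions. The second is an additional restriction. For fixed $r$, it allows any bounded density on a cube that is bounded away from zero on the regions. For growing $r$, it asks for a design close to Gaussian. Convexity has no force without some such condition: every subset of a sphere is the intersection of that sphere with a convex set.

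**ASSUMPTION 2.** *Each coordinate of $\{g(\cdot,\theta):\theta\in\Theta\}$ is a pointwise measurable VC-subgraph class of index at most $V$. There is $G\ge1$ with $\|g(W,\theta)\|\le G(W)$ for all $\theta$, and $E[G^2\mid Z]\le b^2$.*

This is the counterpart of ANNR's polynomial discrimination condition, placed on $g$ itself. The moments may be unbounded or discontinuous.

ANNR take it that a mixed leaf has no solution to the moment condition. We need a quantitative version, and we also allow models in which this premise fails.

**ASSUMPTION 3.** *There are a set $\Theta_I\supseteq\Theta^*$ and $\mu>0$ such that, for all $\theta\in\Theta$ and all measurable $a\ge0$ with $E\,a(Z)<\infty$,*

$$\|E[a(Z)g(W,\theta)]\|\ \ge\ \mu\,E[a(Z)]\,\operatorname{dist}(\theta,\Theta_I).$$

The two cases of interest are $\Theta_I=\Theta^*$ and $\Theta_I=\operatorname{conv}\Theta^*$. In the examples, let $q_k=E[a\pi^k]/E[a]$.

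*Example 1 (means).* Let $g=Y-\theta$. This includes treatment effects in a randomized trial, with $Y$ the inverse-probability-weighted outcome. Then $E[ag]/E[a]=\sum_kq_k\theta_k-\theta$, so Assumption 3 holds with $\Theta_I=\operatorname{conv}\Theta^*$ and $\mu=1$. A parameter inside the hull is not identified in general, since its region can be imitated by a mixture.

The same $\Theta_I$ works for any scalar model in which $E^k[g(W,\theta)\mid Z]$ is $\theta_k-\theta$ times a slope of at least $\mu$. This covers quantiles with densities bounded below and instrumental variables with a first stage bounded below.

*Example 2 (mean with known variance).* Let $g=(Y-\theta,\,(Y-\theta)^2-1)'$. Then

$$E[ag]/E[a]=(M_1,M_2)',\qquad M_j=\sum_kq_k(\theta_k-\theta)^j .$$

Let $\theta_{k_0}$ be nearest to $\theta$. Every other $\theta_k$ is at least $\delta/2$ from $\theta$, so $\sum_{k\ne k_0}q_k|\theta_k-\theta|\le2M_2/\delta$. Hence

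$$|\theta_{k_0}-\theta|\le\sum_kq_k|\theta_k-\theta|\le|M_1|+4M_2/\delta .$$

Assumption 3 holds with $\Theta_I=\Theta^*$ and $\mu=\delta/(\delta+4)$.

From now on, $c$ and $C$ denote positive constants that depend only on $v,\Lambda,b,V,d,\mu$ and $\Theta$. They do not depend on $n$ or $r$.

### 3.2 Polynomial leaves inside convex regions

We first construct a smooth function whose large values certify membership in a convex set. It uses two perturbations of a point that are negatively correlated. They seldom both fall in a half-space whose boundary passes through the point.

**LEMMA 1.** *Let $A\subset\mathbb R^r$ be a convex Borel set with $\gamma(A)\ge v$, and let $0<t\le1/2$. There is $F:\mathbb R^r\to[0,1]$ such that:*

*(i) $F(z)\le v^2/\pi$ for all $z\notin A$;*

*(ii) $\int F\,d\gamma_t\ge v^2$;*

*(iii) for all integers $m\ge1$ and $D\ge0$, some polynomial $q$ of degree at most $D$ satisfies*

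$$\int(F^m-q)^2\,d\gamma_t\le \exp\Big(-\frac{v^4tD}{4m}\Big).$$

*Proof:*
Put $\beta^2=v^4t/2$ and $\alpha^2=t-\beta^2$. Then $\alpha^2\ge t/2$ and $\beta/\alpha\le v^2$. With $\xi,\xi_0$ independent standard Gaussian vectors, define

$$Q(x)=\Pr(x+\alpha\xi\in A,\ x-\alpha\xi\in A),\qquad F(z)=E\,Q(z+\beta\xi_0).$$

(i) If $z\notin A$, there is a unit vector $\nu$ with $\nu'(x-z)\ge0$ for all $x\in A$. If both points $z+\beta\xi_0\pm\alpha\xi$ lie in $A$, then $\beta\,\nu'\xi_0\ge\alpha|\nu'\xi|$. This confines a standard bivariate Gaussian vector to a wedge of half-angle $\arctan(\beta/\alpha)$. Thus

$$F(z)\le\pi^{-1}\arctan(\beta/\alpha)\le v^2/\pi .$$

(ii) Let $U\sim\gamma_t$ be independent of $(\xi,\xi_0)$, and let $U_\pm=U+\beta\xi_0\pm\alpha\xi$. Each $U_\pm$ has law $\gamma$. Their cross-covariance is $\kappa I_r$, with $\kappa=1-2\alpha^2\ge0$. So the pair has the law of $\sqrt\kappa\,\zeta+\sqrt{1-\kappa}\,\zeta_\pm$, where $\zeta,\zeta_+,\zeta_-$ are independent standard Gaussian vectors. Conditioning on $\zeta$ and applying Jensen's inequality,

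$$\int F\,d\gamma_t=\Pr(U_+\in A,\ U_-\in A)=E\Big[\Pr\big(\sqrt\kappa\,\zeta+\sqrt{1-\kappa}\,\zeta_+\in A\mid\zeta\big)^2\Big]\ge\gamma(A)^2 .$$

(iii) Let $\xi_1,\dots,\xi_m$ be independent standard Gaussian vectors with average $\bar\xi$. The average is independent of the deviations $\xi_i-\bar\xi$. Therefore

$$F(z)^m=E\,H(z+\beta\bar\xi),\qquad H(x)=E\prod_{i=1}^mQ\big(x+\beta(\xi_i-\bar\xi)\big)\in[0,1].$$

Put $s^2=1-t+\beta^2/m$ and $\varrho=\sqrt{1-t}/s$. Then

$$F(\sqrt{1-t}\,y)^m=E\,H\big(s(\varrho y+\sqrt{1-\varrho^2}\,\xi)\big).$$

By Mehler's formula (Janson, 1997), the degree-$j$ Hermite component of the right side is $\varrho^j$ times that of $H(s\,\cdot)$. The latter function has $L^2(\gamma)$ norm at most one. Truncating at degree $D$ leaves a squared error of at most

$$\varrho^{2D}\le(1+\beta^2/m)^{-D}\le e^{-\beta^2D/(2m)} .$$

Rescaling $y$ gives $q$. *Q.E.D.*

**LEMMA 2.** *For $A$ and $t$ as in Lemma 1 and any integer $D\ge0$, let $\eta=36v^{-4}e^{-v^4tD/4}$. There is $L\in\mathcal L_D$ with*

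$$\gamma_t(L\setminus A)\le\eta,\qquad \gamma_t(L\cap A)\ge v^2/4-\eta .$$

*Proof:*
Take $q$ from Lemma 1(iii) with $m=1$, and set $L=\{q>v^2/2\}$. Let $R=\{|F-q|>v^2/6\}$. Chebyshev's inequality gives $\gamma_t(R)\le\eta$.

On $L\setminus A$ we have $q-F>v^2(1/2-1/\pi)>v^2/6$. Hence $L\setminus A\subset R$, which proves the first bound.

Since $F\le1$, Lemma 1(ii) gives $\gamma_t(F\ge3v^2/4)\ge v^2/4$. A point with $F\ge3v^2/4$ lies in $A$, by Lemma 1(i). It also lies in $L$ unless it lies in $R$. This proves the second bound. *Q.E.D.*

## 4 Consistency for Polynomial Leaves

We use three standard facts, all in van der Vaart and Wellner (1996).

- The positivity sets of an $N$-dimensional vector space of functions have VC dimension $O(N)$ (Lemmas 2.6.15 and 2.6.18).
- A VC-subgraph class of index $V$ has $L^2$ covering numbers, at radius $u\le 1$ times the norm of its envelope, of at most $\exp(C_0V\log(e/u))$. This holds under every probability measure, with $C_0$ absolute (Theorem 2.6.7).
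- If a pointwise measurable class with envelope $\bar G$ has such covering numbers, then $E\sup|(\mathbb P_n-P)h|\le C_1\sqrt{V/n}\,\|\bar G\|_{P,2}$, with $C_1$ absolute (Theorem 2.14.1).

Statements about $\widehat\Theta$ below are shown to hold on a measurable event of the stated probability.

**LEMMA 3.** *Let Assumptions 1–3 hold. Take any $t\in[0,1/2]$, $D\ge0$ and $0<\varepsilon\le\tau$ in (2.2). Suppose that for each $k$ some $L_k\in\mathcal L_D$ satisfies*

$$P[\omega_t\mathbf 1_{L_k}]\ge2\tau,\qquad P[\omega_t\mathbf 1_{L_k\setminus\mathcal Z^k}]\le\varepsilon/(2b).$$

*Then, with probability at least $1-C\varepsilon^{-1}e^{t^2r/2}\sqrt{N_D/n}$,*

$$\Theta^*\subset\widehat\Theta\qquad\text{and}\qquad\sup_{\theta\in\widehat\Theta}\operatorname{dist}(\theta,\Theta_I)\le\frac{3\varepsilon}{\mu\tau}. \tag{4.1}$$

*Proof:*
Let

$$\Xi=\sup_{L\in\mathcal L_D}\big|(\mathbb P_n-P)[\omega_t\mathbf 1_L]\big|+\sup_{L\in\mathcal L_D,\ \theta\in\Theta}\big\|(\mathbb P_n-P)[\omega_t\mathbf 1_Lg(\cdot,\theta)]\big\| .$$

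The indicators of $\mathcal L_D$ are pointwise measurable. Indeed, approximate $q$ by $q_j-1/j$, where $q_j$ has rational coefficients within $1/j^2$ of those of $q$.

For each coordinate $g_l$,

$$|\omega_t\mathbf 1_Lg_l(\theta)-\omega_t\mathbf 1_{L'}g_l(\theta')|\le\omega_tG\,|\mathbf 1_L-\mathbf 1_{L'}|+\omega_t|g_l(\theta)-g_l(\theta')| .$$

Cover the two factors separately, under the measures reweighted by $\omega_t^2G^2$ and by $\omega_t^2$. The product class then has log covering numbers at most $C(N_D+V)\log(e/u)$ relative to the envelope $\omega_tG$. By (2.1), $P[\omega_t^2G^2]\le b^2\Lambda e^{t^2r}$. The first supremum in $\Xi$ is the case $g_l\equiv1$. Thus

$$E\,\Xi\le Ce^{t^2r/2}\sqrt{N_D/n}.$$

By Markov's inequality, $\Xi\le\varepsilon/2$ with the stated probability. We work on this event.

Since $E[g(W,\theta_k)\mid Z]$ vanishes on $\mathcal Z^k$ and has norm at most $b$ elsewhere,

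$$\|P[\omega_t\mathbf 1_{L_k}g(\cdot,\theta_k)]\|\le b\,P[\omega_t\mathbf 1_{L_k\setminus\mathcal Z^k}]\le\varepsilon/2 .$$

The sample moment therefore has norm at most $\varepsilon$. The sample weight of $L_k$ is at least $2\tau-\varepsilon/2\ge\tau$. So $\theta_k\in\widehat\Theta$.

Conversely, suppose that $\theta\in\widehat\Theta$ is accepted through the leaf $L$. Then $P[\omega_t\mathbf 1_L]\ge\tau/2$ and $\|P[\omega_t\mathbf 1_Lg(\cdot,\theta)]\|\le3\varepsilon/2$. Assumption 3 with $a=\omega_t\mathbf 1_L$ completes the proof. *Q.E.D.*

We write $d_H$ for the Hausdorff distance.

**THEOREM 1.** *Consider any sequence of models satisfying Assumptions 1–3 with fixed constants, including $\delta$, and with*

$$r=o\big((\log n)^3/(\log\log n)^2\big). \tag{4.2}$$

*(a) If $\Theta_I=\Theta^*$, then $\widehat K=K$ with probability tending to one. After relabeling, $\max_k\|\widehat\theta_k-\theta_k\|=o_p(1)$.*

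*(b) If $\Theta_I=\operatorname{conv}\Theta^*$, then $d_H(\operatorname{conv}\widehat\Theta,\operatorname{conv}\Theta^*)=o_p(1)$. For scalar $\theta$, the smallest and largest $\theta_k$ are thus estimated consistently.*

*Proof:*
We first bound $\varepsilon$, for arbitrary $n$ and $r$. For $j\ge1$ we have $\log N_j\le j\log(e(1+r/j))$, and the right side increases in $j$. For $0<\kappa\le1$,

$$1+\frac{r\lambda}{\kappa\ell}\le\frac\lambda\kappa\Big(1+\frac r\ell\Big)\le\frac\lambda\kappa\, e^\lambda .$$

Since $\lambda\ge1$, it follows that

$$j\le\kappa\ell/\lambda\quad\Longrightarrow\quad\log N_j\le\kappa\ell\,\big(3+\log(1/\kappa)\big). \tag{4.3}$$

With $\kappa=1/32$ the right side is below $\ell/4$. So $D\ge\ell/(32\lambda)-1$ and $tD\ge\mathcal E/(64\lambda)-1/2$. Also $\mathcal E/\lambda\le\ell$. Substituting in (2.3),

$$\varepsilon\le C\exp(-c\,\mathcal E/\lambda). \tag{4.4}$$

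Next suppose that $\varepsilon\le\tau$, which implies $\eta\le v^2/8$. Let $L_k$ be the leaf given by Lemma 2 for $A=\mathcal Z^k$. By Assumption 1,

$$P[\omega_t\mathbf 1_{L_k}]\ge\frac{\gamma_t(L_k\cap\mathcal Z^k)}\Lambda\ge2\tau,\qquad P[\omega_t\mathbf 1_{L_k\setminus\mathcal Z^k}]\le\Lambda\eta\le\frac\varepsilon{2b}.$$

So Lemma 3 applies. We have $e^{t^2r/2}\le n^{1/8}$, $N_D\le n^{1/4}$ and $\varepsilon\ge n^{-1/8}$. Hence (4.1) holds with probability at least $1-Cn^{-1/8}$.

Now impose (4.2). If $r\le\ell$, then $\mathcal E/\lambda\ge\ell/2$. If $\ell<r\le\ell^3$, then $\mathcal E/\lambda\ge c\,\ell^{3/2}/(\sqrt r\log\ell)$ for large $n$. In both cases $\mathcal E/\lambda\to\infty$, so $\varepsilon\to0$. Part (b) follows from (4.1), because a neighborhood of a convex set is convex.

For (a), (4.1) says that $\widehat\Theta$ contains every $\theta_k$ and is covered by the balls of radius $3\varepsilon/(\mu\tau)$ around them. For large $n$ we have $6\varepsilon/(\mu\tau)<\sqrt\varepsilon<\delta$. A $\sqrt\varepsilon$-separated subset then has at most one point in each ball, and $\Theta^*$ is such a subset. A largest one therefore has exactly one point in each ball. *Q.E.D.*

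The proof also gives a rate that holds at every $n$ and $r$. When $r$ is fixed, a simpler choice of leaves gives the parametric rate.

**THEOREM 2.** *Let Assumptions 1–3 hold.*

*(a) For all $n\ge3$ and $r\ge1$, with probability at least $1-Cn^{-1/8}$,*

$$\Theta^*\subset\widehat\Theta\qquad\text{and}\qquad\sup_{\theta\in\widehat\Theta}\operatorname{dist}(\theta,\Theta_I)\le C\exp(-c\,\mathcal E/\lambda).$$

*(b) There are $\tau_r,C_r>0$, depending also on $r$, with the following property. Use (2.2) with $t=0$, $D=2$, $\tau=\tau_r$ and $\varepsilon=T/\sqrt n\le\tau_r$. Then, with probability at least $1-C_r/T$, we have $\Theta^*\subset\widehat\Theta$, and every point of $\widehat\Theta$ is within $C_rT/\sqrt n$ of $\Theta_I$.*

*Proof:*
(a) When $\varepsilon\le\tau$, combine (4.1) and (4.4). When $\varepsilon>\tau$, we have $\widehat\Theta=\Theta$, and (4.4) bounds $\exp(-c\,\mathcal E/\lambda)$ away from zero. The claim then holds for large enough $C$.

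(b) Take a centered ball $B_0$ with $\gamma(B_0)\ge1-v/2$. The convex set $\mathcal Z^k\cap B_0$ has volume at least $v/2$. A convex body's volume is at most its inradius times its surface area, and its surface area is at most that of any ball containing it. So $\mathcal Z^k\cap B_0$ contains an open ball whose radius depends only on $r$ and $v$.

This ball belongs to $\mathcal L_2$ and lies in $\mathcal Z^k$. Its probability is at least a constant $2\tau_r>0$ depending only on $r,v,\Lambda$. Apply Lemma 3. *Q.E.D.*

## 5 Extensions

### 5.1 The limit on the number of splitting variables

We prove the lower bound in both examples. In each, $Z\sim\gamma$ and $v=1/5$.

- $\mathcal M_1$ is Example 1 with $Y\in\{0,1\}$, $\Theta=[0,1]$, $K=2$ and $\delta=1/4$. The loss is the absolute error in $\min_k\theta_k$.
- $\mathcal M_2$ is Example 2 with $Y\in\{-2,0,2\}$, $\Theta=[-1,1]$, $K=3$ and $\delta=1/2$. The loss is the Hausdorff distance to $\Theta^*$.

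Both classes satisfy Assumptions 1–3 with absolute constants. The next lemma shows that a convex pure region can be hidden inside what looks like a uniform mixture.

**LEMMA 4.** *There is an absolute $n_0$ such that the following holds for $n\ge n_0$ and $r\ge100\,\ell$. Put*

$$B=\{z:z_1\le0,\ \|z\|^2\le r\},\qquad \eta_0=e^{-29\mathcal E}/2400 .$$

*There are a random convex set $A\subset B$ with $\gamma(A)\ge1/5$, and a random function $\chi:B\to[0,1]$ vanishing on $A$, with this property.*

*Let $Z\sim\gamma$. Fix any two laws $Q,Q'$ for $Y$, and any conditional law of $Y$ for $z\notin B$. On $B$, let $Y$ given $Z=z$ have law $(1-\chi(z))Q+\chi(z)Q'$. Then the law of $n$ observations, averaged over $(A,\chi)$, is within total variation $1/10$ of the law obtained with $\chi\equiv\eta_0$.*

*Proof:*
Let $\bar\Phi$ be the standard normal upper tail and $\phi$ its density. We use

$$\frac{x\phi(x)}{1+x^2}\le\bar\Phi(x)\le\frac{\phi(x)}x,\qquad\bar\Phi(x)\le e^{-x^2/2}\qquad(x>0).$$

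*Construction.* Put $h^2=10\ell$. Let $\Pi$ be a Poisson process on $\mathbb R^r$ whose intensity measure $J$ is $(400\,\bar\Phi(h))^{-1}$ times $N(0,I_r/r)$. Set

$$A=\{z\in B:\ u'z\le h\ \text{ for all }u\in\Pi\}.$$

For $z\in B$, the probability that $z\notin A$ is

$$s(z)=1-e^{-\nu(z)},\qquad \nu(z)=\frac{\bar\Phi(h\sqrt r/\|z\|)}{400\,\bar\Phi(h)}\le\frac1{400}.$$

The median of $\chi^2_r$ is at most $r$, so $\gamma(B)\ge1/4$. Also $E\,\gamma(B\setminus A)\le1/400$. By Markov's inequality, $\gamma(A)\ge1/5$ with probability at least $19/20$.

Let $\kappa=\sqrt{8\ell/r}\le1/2$ and $B_1=\{z\in B:\|z\|^2\ge(1-\kappa)r\}$. For $z\in B_1$, the number $h_z=h\sqrt r/\|z\|$ satisfies $h^2\le h_z^2\le(1+2\kappa)h^2$. Therefore

$$\frac{\bar\Phi(h_z)}{\bar\Phi(h)}\ge\frac{h\,h_z}{1+h_z^2}\,e^{-\kappa h^2}\ge\frac13e^{-\kappa h^2}.$$

Since $\kappa h^2\le29\,\mathcal E$, we obtain $s(z)\ge\nu(z)/2\ge\eta_0$ on $B_1$. We may thus define

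$$\chi(z)=\frac{\eta_0}{s(z)}\,\mathbf 1\{z\in B_1\setminus A\}\in[0,1].$$

*A typical sample.* Call $Z_1,\dots,Z_n$ typical if every $Z_i\in B$ lies in $B_1$, and $Z_i'Z_j\le r/4$ for all distinct $i,j$ with $Z_i,Z_j\in B$.

Laurent and Massart (2000, Lemma 1) give $\Pr(\chi_r^2\le r-2\sqrt{rx})\le e^{-x}$. We take $x=2\ell$. Conditioning on $Z_i$ gives

$$\Pr(Z_i\in B,\ Z_i'Z_j>r/4)\le e^{-r/32}\le n^{-3}.$$

So the sample is typical with probability at least $1-2/n$.

*Near independence.* Fix a typical sample, and consider only indices with $Z_i\in B$. Let $S_i=\{u:u'Z_i>h\}$. Then $I_i=\mathbf 1\{Z_i\notin A\}$ indicates that $\Pi$ meets $S_i$.

A point $u\in S_i\cap S_j$ has $u'(Z_i+Z_j)>2h$, and $\|Z_i+Z_j\|^2\le5r/2$. Consequently

$$J(S_i\cap S_j)\le\frac{\bar\Phi(h\sqrt{8/5})}{\bar\Phi(h)}\le6h\,e^{-3h^2/10}=\frac{6h}{n^3}.$$

Let $T_i=S_i\cap\bigcup_{j<i}S_j$, and let $\Pi_i$ be independent copies of $\Pi$. Let $I_i^*$ indicate that $\Pi$ meets $S_i\setminus T_i$ or that $\Pi_i$ meets $T_i$. The sets $S_i\setminus T_i$ are disjoint, so the $I_i^*$ are independent, with means $s(Z_i)$. Moreover,

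$$\Pr(I_i\ne I_i^*\ \text{for some }i)\le2\sum_iJ(T_i)\le6h/n .$$

If $I_i^*$ replaces $I_i$ in $\chi(Z_i)$, the outcomes become independent. Each has law $(1-\eta_0)Q+\eta_0Q'$, because $E[\eta_0I_i^*/s(Z_i)]=\eta_0$. The total variation distance is therefore at most $(2+6h)/n$, which is below $1/20$ for $n\ge n_0$.

Finally, condition $\Pi$ on $\gamma(A)\ge1/5$. This changes the averaged law by at most $1/20$. *Q.E.D.*

**THEOREM 3.** *There is an absolute $c_0>0$ such that, for $n\ge n_0$, $r\ge2$ and $j\in\{1,2\}$, every estimator satisfies*

$$\sup_{P\in\mathcal M_j}\Pr\big(\mathrm{loss}\ge c_0\,e^{-29\mathcal E}\big)\ge2/5 .$$

*In particular, no estimator is uniformly consistent over either class if $r\ge\kappa(\log n)^3$ for a fixed $\kappa>0$.*

*Proof:*
We use the two-point argument. Suppose that two priors each fix the value of the target, that the values are $2x$ apart, and that the averaged sample laws are within total variation $1/5$. Then any estimator has loss at least $x$ with probability at least $2/5$ under some model in their supports.

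Assume first that $r\ge100\,\ell$.

In $\mathcal M_1$, place a type with $\theta_2=3/4$ everywhere off $B$. It is pure on the half-space $\{z_1>0\}$. Apply Lemma 4 with $Q=\mathrm{Bernoulli}(1/4)$ and $Q'=\mathrm{Bernoulli}(3/4)$. Every model in this prior has $\theta_1=1/4$, pure on $A$. The comparison law is also a member of $\mathcal M_1$, with $\theta_1=1/4+\eta_0/2$, pure on $B$. So $x=\eta_0/4$ works.

In $\mathcal M_2$, let $Q_\theta$ give the points $-2,0,2$ the probabilities

$$(1-\theta)^2/8,\qquad(3-\theta^2)/4,\qquad(1+\theta)^2/8 .$$

This law has mean $\theta$ and variance one. Off $B$, use $Q_1$ on $\{z_1>0,\ z_2>0\}$ and $Q_{-1}$ elsewhere. Each of these two types is pure on a quadrant of mass $1/4$. With $x=\eta_0/(1-\eta_0)$,

$$(1-\eta_0)Q_x+\eta_0Q_{-1}=(1-\eta_0)Q_{-x}+\eta_0Q_1 .$$

Indeed, both sides are supported on the same three points, have mean zero, and have the same second moment.

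Apply Lemma 4 once with $(Q,Q')=(Q_x,Q_{-1})$ and once with $(Q_{-x},Q_1)$. The two averaged laws are within $1/5$ of each other. Their parameter sets $\{-1,x,1\}$ and $\{-1,-x,1\}$ are at Hausdorff distance $2x\ge2\eta_0$.

Now assume that $r<100\,\ell$. Then $\mathcal E\ge\ell/10$, so $n^{-1/2}\ge e^{-29\mathcal E}$. Keep the types on $\{z_1>0\}$ as above, and make the remaining type pure on $\{z_1\le0\}$. Compare the parameter values $1/4$ and $1/4+2x$ in $\mathcal M_1$, and $\pm x$ in $\mathcal M_2$. The Kullback–Leibler divergence between the sample laws is at most an absolute constant times $nx^2$. By Pinsker's inequality, a small absolute multiple of $n^{-1/2}$ works for $x$.

The last assertion follows because $r\ge\kappa\ell^3$ implies $\mathcal E\le\kappa^{-1/2}$. *Q.E.D.*

Theorems 2 and 3 also show that, over these classes, a polynomial rate of convergence is attainable if and only if $r=O(\log n)$.

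### 5.2 Rectangular leaves

A better rule for growing an axis-aligned tree would not supply nearly pure leaves throughout the range (4.2).

**PROPOSITION 1.** *Let $Z\sim\gamma$, $S=r^{-1/2}\sum_iZ_i$ and $A=\{S\le-1\}$, so that $\gamma(A)>0.15$. If $r\ge2$ and $r\ge128\,\ell^2\log r$, then every axis-aligned rectangle $L$ with $\gamma(L)\ge1/n$ has $\Pr(Z\notin A\mid Z\in L)\ge1/5$.*

*Proof:*
Write $L=\prod_iI_i$ and $a_i=-\log\Pr(Z_i\in I_i)$, so that $\sum_ia_i\le\ell$. Given $Z\in L$, the coordinates are independent truncated normals with variances at most one. Let $m_i$ be their means, and put $T=\sqrt{2\log r}\ge1$.

Suppose $a_i>\log2$. Jensen's inequality gives $e^{um_i}\le e^{u^2/2+a_i}$ for all real $u$. Hence $|m_i|\le\sqrt{2a_i}\le2a_i$.

Suppose instead that $a_i\le\log2$. Since $EZ_i=0$,

$$|m_i|\le2E\big[|Z_i|\mathbf 1\{Z_i\notin I_i\}\big]\le2Ta_i+4\phi(T)\le2Ta_i+2/r .$$

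Summing over $i$ gives $|E[S\mid Z\in L]|\le(2T\ell+2)/\sqrt r\le1/2$. The conditional variance of $S$ is at most one. Cantelli's inequality gives $\Pr(S\le-1\mid Z\in L)\le4/5$. *Q.E.D.*

In Example 1, place $\theta_1$ on $A$ and $\theta_2>\theta_1$ on the complementary half-space. Every rectangle expected to contain at least one observation then has a mean exceeding $\theta_1$ by at least $(\theta_2-\theta_1)/5$.

### 5.3 Estimation in polynomial time

The search over leaves in (2.2) is not convex. We can replace it with a semidefinite program. This slows the rate but preserves the range (4.2). In this subsection we also assume

$$\|E[g(W,\theta)-g(W,\theta')\mid Z]\|\le b\|\theta-\theta'\|\qquad\text{for all }\theta,\theta'\in\Theta. \tag{5.1}$$

Keep $t$ as in (2.3), and redefine

$$D=\max\{j:7^jN_j\le n^{1/16}\},\qquad m=\Big\lfloor\sqrt{\frac{v^4tD}{8\log(\pi/v^2)}}\Big\rfloor,$$

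$$\varepsilon=\Lambda b\,(9\pi^{-2m}+n^{-1/8})+2n^{-1/8}.$$

Let $\psi(z)$ be the vector of the $N_D$ Hermite polynomials of degree at most $D$ that are orthonormal under $\gamma_t$. For a positive semidefinite matrix $M$ of trace one, put $a_M=\omega_t\,\psi'M\psi\ge0$. Define

$$\Gamma(\theta)=\min_M\ \max\Big\{\big\|\mathbb P_n[a_M\,g(\cdot,\theta)]\big\|,\ \ \frac1{2\Lambda}-\mathbb P_n[a_M]\Big\}.$$

Compute $\Gamma$ to accuracy $n^{-1/8}$ on an $n^{-1/8}$-net of $\Theta$ with $O(n^{p/8})$ points. Let $\widetilde\Theta$ consist of the net points whose computed value is at most $\varepsilon$. If $\varepsilon>1/(8\Lambda)$, take the whole net.

Each evaluation is a semidefinite program in a matrix of order $N_D\le n^{1/16}$. For fixed $p$ and $d$, the procedure therefore takes polynomially many arithmetic operations in $n$ and $r$.

**THEOREM 4.** *Under Assumptions 1–3 and (5.1), with probability at least $1-Cn^{-1/16}$,*

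$$\max_k\operatorname{dist}(\theta_k,\widetilde\Theta)\le n^{-1/8},\qquad\sup_{\theta\in\widetilde\Theta}\operatorname{dist}(\theta,\Theta_I)\le C\exp\big(-c\sqrt{\mathcal E/\lambda}\big).$$

*Under (4.2), the conclusions of Theorem 1 hold with $\widetilde\Theta$ in place of $\widehat\Theta$.*

*Proof:*
By (4.3) with $\kappa=1/200$, we have $D\ge\ell/(200\lambda)-1$. Hence $\varepsilon\le C\exp(-c\sqrt{\mathcal E/\lambda})$. This settles the case $\varepsilon>1/(8\Lambda)$. In the remaining case, $9\pi^{-2m}\le1/8$, and in particular $m\ge1$.

*Sampling error.* Gaussian hypercontractivity (Janson, 1997) gives $\|\psi_i\|_{L^8(\gamma_t)}\le7^{D/2}$. By Hölder's inequality and (2.1),

$$P[\omega_t^2\psi_i^2\psi_j^2G^2]\le b^2\Lambda\Big(\int\omega_t^3\,d\gamma\Big)^{1/2}49^D\le b^2\Lambda\,n^{3/8}\,49^D .$$

Apply the maximal inequality of Section 4 to each class $\{\omega_t\psi_i\psi_jg_l(\cdot,\theta):\theta\in\Theta\}$ and to each function $\omega_t\psi_i\psi_j$. The expected sum of all the supremum deviations is at most

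$$CN_D^2\,7^D\,n^{3/16-1/2}\le Cn^{-3/16}.$$

The entries of $M$ are at most one in absolute value. So, with probability at least $1-Cn^{-1/16}$, both sample averages in $\Gamma$ are within $n^{-1/8}$ of their expectations, for all $M$ and $\theta$. We work on this event.

*A nearly pure weight.* Apply Lemma 1 to $A=\mathcal Z^k$, and take norms in $L^2(\gamma_t)$. By the choice of $m$, some polynomial $q$ of degree at most $D$ has $\|F^m-q\|\le(v^2/\pi)^m$. Parts (i) and (ii), with Jensen's inequality, give

$$\|F^m\mathbf 1_{A^c}\|\le(v^2/\pi)^m,\qquad\|F^m\|\ge v^{2m}.$$

Thus $\|q\mathbf 1_{A^c}\|\le2(v^2/\pi)^m$ and $\|q\|\ge\frac23v^{2m}$.

Write $q/\|q\|=x'\psi$, where $\|x\|=1$, and take $M=xx'$. By Assumption 1,

$$\frac7{8\Lambda}\le P[a_M]\le\Lambda,\qquad P[a_M\mathbf 1_{A^c}]\le9\Lambda\pi^{-2m}.$$

At the net point $\theta$ nearest to $\theta_k$, (5.1) gives

$$\|P[a_Mg(\cdot,\theta)]\|\le\Lambda b\,(9\pi^{-2m}+n^{-1/8}).$$

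Adding the sampling and computation errors shows that this point is accepted.

*Accepted points.* If $\theta$ is accepted, some $M$ has $\|P[a_Mg(\cdot,\theta)]\|\le2\varepsilon$ and $P[a_M]\ge1/(2\Lambda)-2\varepsilon\ge1/(4\Lambda)$. Assumption 3 gives $\operatorname{dist}(\theta,\Theta_I)\le8\Lambda\varepsilon/\mu$.

The final assertion follows as in Theorem 1, with the accepted net points in place of the $\theta_k$. *Q.E.D.*

## 6 Conclusion

Under Assumptions 1–3, convexity of the pure regions is enough to estimate the parameters of a heterogeneous moment model, or their convex hull, with nearly $(\log n)^3$ splitting variables and no sparsity. No estimator does so uniformly once the dimension reaches order $(\log n)^3$.

The upper and lower bounds on the dimension differ by a factor of $(\log\log n)^2$, and we have not closed that gap. The growing-dimension results need a near-Gaussian design, and we do not know whether the same threshold holds for other designs, such as the uniform law on a cube. Our constants also deteriorate quickly as $v$ falls, so the tuning rules are meant to establish what is attainable and would need calibration before use in applications.

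## References

Asher, S., D. Nekipelov, P. Novosad, and S. P. Ryan (2016): "Moment Trees for Heterogeneous Moment-Based Models," working paper. See also "Classification Trees for Heterogeneous Moment-Based Models," NBER Working Paper 22976.

Athey, S., J. Tibshirani, and S. Wager (2019): "Generalized Random Forests," *Annals of Statistics*, 47(2), 1148–1178.

Chernozhukov, V., H. Hong, and E. Tamer (2007): "Estimation and Confidence Regions for Parameter Sets in Econometric Models," *Econometrica*, 75(5), 1243–1284.

De, A., and R. A. Servedio (2021): "Weak Learning Convex Sets under Normal Distributions," *Conference on Learning Theory*.

Janson, S. (1997): *Gaussian Hilbert Spaces*. Cambridge University Press.

Kalai, A. T., V. Kanade, and Y. Mansour (2012): "Reliable Agnostic Learning," *Journal of Computer and System Sciences*, 78(5), 1481–1495.

Klivans, A. R., R. O'Donnell, and R. A. Servedio (2008): "Learning Geometric Concepts via Gaussian Surface Area," *IEEE Symposium on Foundations of Computer Science*.

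Klusowski, J. M., and P. M. Tian (2024): "Large Scale Prediction with Decision Trees," *Journal of the American Statistical Association*, 119(545), 525–537.

Lasserre, J. B. (2011): "A New Look at Nonnegativity on Closed Sets and Polynomial Optimization," *SIAM Journal on Optimization*, 21(3), 864–885.

Laurent, B., and P. Massart (2000): "Adaptive Estimation of a Quadratic Functional by Model Selection," *Annals of Statistics*, 28(5), 1302–1338.

Madrid Padilla, O. H., Y. Yu, and A. Rinaldo (2021): "Lattice Partition Recovery with Dyadic CART," arXiv:2105.13504.

Mallik, A., M. Banerjee, and M. Woodroofe (2013): "Baseline Zone Estimation in Two Dimensions," arXiv:1312.6414.

Nazarov, F. (2003): "On the Maximal Perimeter of a Convex Set in $\mathbb R^n$ with Respect to a Gaussian Measure," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1807. Springer.

Oprescu, M., V. Syrgkanis, and Z. S. Wu (2019): "Orthogonal Random Forest for Causal Inference," *International Conference on Machine Learning*.

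Syrgkanis, V., and M. Zampetakis (2020): "Estimation and Inference with Trees and Forests in High Dimensions," arXiv:2007.03210.

van der Vaart, A. W., and J. A. Wellner (1996): *Weak Convergence and Empirical Processes*. Springer.

Wager, S., and G. Walther (2015): "Uniform Convergence of Random Forests via Adaptive Concentration," arXiv:1503.06388.

Xu, Z., S. Ghosh, and Y. S. Tan (2026): "On the Statistical Optimality of Optimal Decision Trees," arXiv:2603.05340.
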